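# Exact Minimax Constants for Multi-Armed Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-armed bandit problem with cost subsidy, an agent seeks the cheapest arm whose mean reward is at least $1-\alpha$ times the best mean. Sinha et al. (2021) placed the minimax regret between $\Omega((1-\alpha)^2K^{1/3}T^{2/3})$ and $O(K^{1/3}T^{2/3}\sqrt{\log T})$. We determine it asymptotically, including the leading constant, for every $\alpha\in(0,1)$ and every non-constant cost vector. For the worst costs on $3\le K=o(\log T)$ arms, it equals
$$(1+o(1))\Big(\tfrac16\,u_{K-2}\,(1-\alpha)^2\,T^2\ln T\Big)^{1/3},$$
where $u_1=1$, $u_2=(3+\sqrt5)/2,\dots$ come from an explicit recursion and increase to $27/4$. We also find the exact trade-off between cost and quality regret. For many more than $\log T$ arms, we obtain the exact constant for the larger of the two regrets and determine their sum within a factor $1.075$.

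## 1 Introduction

A classical bandit agent cares only about reward. In the model of Sinha et al. (2021), each arm also has a known price, and the agent accepts a fixed relative loss of reward in order to pay less. Their leading example is a business that routes text messages through vendors with posted prices and unknown delivery rates.

Since prices are known in advance, it is natural to ask for the best guarantee available for a given price list. We answer this question to first order. With two distinct prices, the difficulty lies in noticing that the cheap arms are inadequate. With three or more, it lies in confirming this with enough confidence to abandon them.

### 1.1 Problem Formulation

There are $K\le T$ arms with known costs $c\in[0,1]^K$. An instance $\nu$ gives arm $i$ independent, identically distributed rewards in $[0,1]$ with mean $\mu_i$. We fix $\alpha\in(0,1)$ and write
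$$\beta=1-\alpha,\qquad \mu^*=\max_i\mu_i,\qquad \Delta_i=(\beta\mu^*-\mu_i)^+ .$$
Arm $i$ is *feasible* if $\Delta_i=0$, and $c_*$ is the least cost of a feasible arm. A possibly randomized policy knows $T,\alpha,c$ and pulls arm $I_t$ in round $t$. Its quality and cost regrets are
$$Q=\mathbf E\sum_{t=1}^T\Delta_{I_t},\qquad C=\mathbf E\sum_{t=1}^T(c_{I_t}-c_*)^+ .$$
Let $\bar Q,\bar C$ be their suprema over instances, and let $N_i$ count the pulls of arm $i$. We study
$$R_T(c)=\inf_\pi\sup_\nu\,(Q+C),\qquad M_T(c)=\inf_\pi\sup_\nu\,\max\{Q,C\},$$
and their suprema $R_{T,K}$ and $M_{T,K}$ over $c\in[0,1]^K$.

The distinct costs $p_1<\dots<p_m$ are called *prices*, and the arms of cost $p_j$ form *level* $j$. Limits are taken as $T\to\infty$. Error terms are uniform over instances and policies.

### 1.2 Related Work

**Worst-Case Bounds.** Theorems 2 and 3 of Sinha et al. (2021) give the bounds on $R_{T,K}$ quoted in the abstract. We are not aware of a published improvement. We use a version of their hard instances in Proposition 1, and our commit phase is their UCB phase with a frozen threshold.

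**Instance-Dependent Bounds.** Juneja et al. (2025, 2026) prove logarithmic bounds for a fixed instance, which do not determine the worst case. Two ideas used here appear in their work. One is to compare cheap arms with an estimated best arm. The other is to prove lower bounds by decreasing the best means until a cheap arm becomes feasible.

**Sequential Testing.** Our changes of measure follow Lai and Robbins (1985) and Garivier et al. (2019). The test in Section 5 is a one-sided test of the type introduced by Wald (1945). A factor $e^{-1/2}$ like ours appears in the two-armed simple-regret bound of Kato (2024). Proposition 3 reduces to the two-armed problem of Feldman (1962). Sampling a random subset of arms is standard for many-armed bandits (Berry et al., 1997).

### 1.3 Our Contributions

**Exact Constants.** We find the asymptotic values of $R_T(c)$ and $M_T(c)$ for every non-constant $c$, together with the cost–quality frontier.

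**Lower Bound.** We introduce *ladder instances*, in which rejecting each further price level costs exactly as much as it saves.

**Matching Algorithm.** We give an algorithm that draws its amount of exploration at random, from a distribution obtained by solving a small linear program.

### 1.4 Outline

Section 2 states the main theorems and Section 3 presents the lower bounds. Sections 4 and 5 present the algorithms. Complete proofs are in the appendices.

## 2 Minimax Performance

For $u>0$, consider the recursion
$$y_1=1,\qquad y_{j+1}=1-\frac1{u\,y_j^2}.\tag{1}$$
For $k\ge1$, let $u_k$ be the unique $u$ for which $y_1,\dots,y_k>0$ and $y_{k+1}=0$. Put $u_0=0$. Lemma 1 shows that $u_k$ is well defined and increases to $27/4$.

The costs enter our results through
$$W=\sum_{i=1}^K(c_i-p_1),\qquad G=\max_{0\le k\le m-1}u_k\,(p_m-p_{k+1}).$$
We also write
$$a=\frac{\beta^2\ln T}{6},\qquad A(x)=(xaT^2)^{1/3},\qquad D(x)=\Big(\frac{x\beta^2T^2}{4e}\Big)^{1/3}.$$

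**Theorem 1 (Every price list).** *Fix a cost vector $c$ with $m\ge2$ prices.*

*(a) If $m=2$, then $R_T(c)\sim M_T(c)\sim D(W)$.*

*(b) If $m\ge3$, then $R_T(c)\sim A(G)$ and $M_T(c)\sim A(4G/27)$.*

*(c) Let $M$ be $D(W)$ in case (a) and $A(4G/27)$ in case (b). Fix $\xi>0$. The infimum of $\bar Q$ over policies with $\bar C\le M/\xi^2$ is $(\xi+o(1))M$.*

**Theorem 2 (Worst prices and growing $K$).** *Let $K=K(T)$ satisfy $3\le K=o(T/\ln^3T)$. Then*
$$(1-o(1))\max\{A(u_{K-2}),\,D(2eK)\}\le R_{T,K}\le(1+o(1))\big(A(u_{K-2})+D(27K/4)\big).\tag{2}$$

*(a) If $K=o(\ln T)$, then $R_{T,K}\sim A(u_{K-2})$ and $M_{T,K}\sim A(4u_{K-2}/27)$.*

*(b) If $K/\ln T\to\infty$, then $M_T(c)=D(W)+o(D(K))$ uniformly in $c$, so $M_{T,K}\sim D(K)$. The ratio of the two sides of (2) then tends to $\frac32e^{-1/3}<1.075$.*

The table shows the constants in Theorem 2(a).

| $K$ | 3 | 4 | 5 | $K\to\infty$ |
|---|---|---|---|---|
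| $u_{K-2}$ | $1$ | $(3+\sqrt5)/2$ | $3.79\ldots$ | $27/4$ |
| $\lim R_{T,K}/(\beta^2T^2\ln T)^{1/3}$ | 0.550 | 0.758 | 0.858 | 1.040 |

## 3 Lower Bound

We prove three lower bounds. In the first, $K$ and $c$ may depend on $T$.

**Proposition 1.** *Fix $\gamma>0$, and let $W_\gamma$ be the sum of those excesses $c_i-p_1$ that are at least $\gamma$. Suppose $n\to\infty$ and $0<W_\gamma n=o(T)$. Every policy with $\bar C\le W_\gamma n$ has*
$$\bar Q\ge(1-o(1))\frac{\beta T}{2\sqrt{en}}.$$

**Proposition 2.** *Fix $\lambda>0$ and $m\ge3$ prices. Whatever the number of arms at each price, every policy has*
$$\sup_\nu\,(Q+\lambda C)\ge(1-o(1))A(\lambda G).$$

**Proposition 3.** *If $K\to\infty$ and $K=o(T)$, then $R_{T,K}\ge(1-o(1))D(2eK)$.*

### 3.1 Proof Overview

Proposition 2 rests on the following construction.

**Definition 1 (Ladder instance).** Let $1\le k\le m-2$, let $\epsilon>0$ be small, and let $y_j$ solve (1) with $u=u_k$. All rewards are Bernoulli. One arm $v$ at level $m$ has mean $1/2$. The arms at each level $j\le k$ have mean $\beta/2-\epsilon y_j$. All other arms have mean $\beta/2$.

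Abandoning a feasible level causes cost regret of order $T$, so a good policy does this with probability at most about $T^{-1/3}$. To reject level $j$ at that confidence, it needs about $a/(\epsilon y_j)^2$ pulls of $v$. Each such pull has cost regret $p_m-p_{k+1}$. If it stays at level $j$ instead, its quality regret is $\epsilon y_jT$. For the right $\epsilon$, recursion (1) makes the total the same wherever the policy stops.

Propositions 1 and 3 hide one slightly better arm among the expensive arms. In Proposition 3, an additional cheap feasible arm makes the search costly even when it succeeds. The proofs are in Appendix B.

## 4 Certify-Then-Commit Algorithm

We use two subroutines, each of which takes fresh samples.

**Certify$(v,w)$.** Pull arm $v$ exactly $n_w=\lceil a/w^2\rceil$ times. Return $\theta=\beta\bar X-w$, where $\bar X$ is the sample mean.

**Commit$(\theta)$.** In each round let $U_i=\hat\mu_i+\sqrt{2\ln T/s_i}$. Here $s_i$ and $\hat\mu_i$ are the count and sample mean of arm $i$ within this phase, and $U_i=\infty$ if $s_i=0$. Pull a cheapest arm with $U_i\ge\theta$, breaking ties by largest $U_i$. If there is none, pull any arm.

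A smaller width $w$ needs more expensive samples but excludes more infeasible levels. Algorithm 1 chooses the width after estimating the gaps. Put
$$\zeta=T^{-1/3}(\ln T)^{1/4},\qquad \bar w=T^{-1/3}(\ln T)^{1/2}.$$

> **Algorithm 1** (input: target quality loss $x$ per round)
>
> 1. Pull each arm $\lceil T^{2/3}\rceil$ times. Let $v$ maximize the sample mean $\hat\mu_i$.
> 2. Set $\hat\delta_j=\beta\hat\mu_v-\max_{i:c_i=p_j}\hat\mu_i$ and $g_j=(\hat\delta_j-6\zeta)^+$. Let $k+1$ be the first level with $g_{k+1}=0$.
> 3. Set $w_j=\min_{l<j}g_l$, with $w_1=\infty$. Draw $J\in\{1,\dots,k+1\}$ from a distribution satisfying
> $$\mathbf E\,g_J\le x,\qquad \mathbf E\,w_J^{-2}\le\frac{4u_k}{27x^2}.\tag{3}$$
> 4. Set $w=\min\{w_J,\bar w\}$, compute $\theta=\text{Certify}(v,w)$, and run Commit$(\theta)$.

The index $k$ exists because the level of $v$ has $g_j=0$. Lemma 2 shows that (3) always has a solution.

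**Proposition 4.** *Fix $K$ and let $x\asymp(\ln T/T)^{1/3}$. Uniformly in $c$, Algorithm 1 satisfies*
$$\bar Q\le xT+o(xT),\qquad \bar C\le\frac{4Ga}{27x^2}+o(xT).$$

## 5 Performance with Two Prices or Many Arms

In these two cases a fixed pilot sample is no longer negligible, so we use a sequential test.

**Test$(h,n,H)$.** Let $h\in[0,1]$, $n\ge1$ and $b=1/(4\sqrt n)$. Pull the arm repeatedly, and let $S_t=\sum_{r\le t}(X_r-h-b)$, where the $X_r$ are its new rewards. *Drop* the arm as soon as $S_t\le-nb$. *Keep* it if this has not happened within $H$ pulls.

### 5.1 Two Prices

Call the two levels cheap and expensive. Below, UCB on a set of arms means Commit$(-\infty)$ on that set with all costs treated as equal.

> **Algorithm 2** (input: $n$; set $H=\lceil T^{3/4}\rceil$ and $r_0=T^{-1/4}\sqrt{2\ln T}$)
>
> 1. Pull each arm $\lceil\sqrt T\rceil$ times. Retain the arms with $\hat\mu_i\ge\beta\max_l\hat\mu_l-2r_0$. If no cheap arm is retained, run UCB on all arms until the end.
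> 2. Pull each retained cheap arm $H$ times. Let $\hat\mu$ be the largest of these new sample means, and set $h=\min\{1,\hat\mu/\beta\}$.
> 3. Apply Test$(h,n,H)$ to each retained expensive arm. If none is kept, run UCB on the cheap arms. Otherwise run UCB on all arms.

**Proposition 5.** *Fix $c$ with two prices and let $n\asymp T^{2/3}$. If some cheap arm is feasible, Algorithm 2 has $C\le(1+o(1))Wn$ and $Q=o(n)$. Otherwise it has $C=0$ and $Q\le(1+o(1))\beta T/(2\sqrt{en})$.*

### 5.2 Many Arms

> **Algorithm 3** (input: $n,w$; set $H=\lceil nK^{1/4}\rceil$)
>
> 1. Pull each arm $\lceil\sqrt n\rceil$ times. Form a pool from the empirically best arm and $\lceil\sqrt K\rceil$ arms drawn independently and uniformly.
> 2. Pull each pool arm $H$ times. Let $h$ be the largest of these new sample means, and give an arm attaining it the score $h$.
> 3. Apply Test$(h,n,H)$ to every arm. Give each kept arm the mean of its $H$ test samples as a score.
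> 4. Let $v$ hold the highest score from steps 2 and 3. Compute $\theta=\text{Certify}(v,w)$ and run Commit$(\theta)$.

**Proposition 6.** *Let $K\to\infty$ with $K=o(T/\ln^3T)$. Let $n\asymp(T/K)^{2/3}$ and $w\asymp(\ln T/T)^{1/3}$. Uniformly in $c$, Algorithm 3 satisfies*
$$\bar C\le Wn+\frac a{w^2}+o(Kn+wT),\qquad \bar Q\le\frac{\beta T}{2\sqrt{en}}+wT+o(Kn+wT).$$

### 5.3 Consistent Cost and Quality

For $c=(0,1)$, both instances in the proof of Proposition 1 satisfy $|c_1-c_2|\le(2/\alpha)|\mu_1-\mu_2|$. Regret of order $T^{2/3}$ is therefore unavoidable even under this constraint. In particular, the $\tilde O(\sqrt T)$ bound in Theorem 4 of Sinha et al. (2021) cannot hold as stated for $0<\alpha<1$.

## 6 Conclusion and Future Work

We have determined the minimax regret to first order for every fixed non-constant price list and every $\alpha\in(0,1)$. The results are asymptotic, and the relative error in Proposition 4 decays only as a power of $\ln T$.

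Three questions remain open. For $K\asymp\ln T$, our bounds match only up to a constant factor. For $K\gg\ln T$, a factor below $1.075$ remains for the sum of the regrets. Finally, Propositions 2 and 3 need $\alpha>0$, and we have not treated $\alpha=0$.

# Supplementary Material

**Outline.** Appendix A collects the lemmas. Appendix B proves the lower bounds and Appendix C analyzes the algorithms. Appendix D deduces the two theorems.

## A Technical Lemmas

Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence.

**Fact 1** (Garivier et al., 2019). *For any policy, any instances $\nu,\nu'$, and any $[0,1]$-valued function $F$ of the history,*
$$\sum_i\mathbf E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}(\mathbf E_\nu F,\mathbf E_{\nu'}F).$$

**Lemma 1.** *The numbers $u_k$ are well defined and increase to $27/4$. For $u=u_k$, we have $y_1>\dots>y_{k+1}=0$.*

*Proof.* Regard $y_j$ as a function of $z=1/u\ge0$. We construct $\infty=z_0>z_1>\cdots$ with the following property. On $[0,z_{k-1})$, the functions $y_1,\dots,y_k$ are positive, and $y_{k+1}$ decreases continuously and strictly from $1$ to $-\infty$, vanishing at $z_k$.

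This holds for $k=1$, since $y_2=1-z$. If it holds for $k$, then $y_{k+1}$ is positive on $[0,z_k)$ and decreases to $0$. Hence $y_{k+2}=1-z/y_{k+1}^2$ has the required property. So $u_k=1/z_k$ exists, is unique and increases with $k$. The $y_j$ decrease because $y_2<y_1$ and $y\mapsto1-z/y^2$ is increasing for $y>0$.

If $z\le4/27$, induction gives $y_j\ge2/3$ for all $j$. Thus $z_k>4/27$. Since $y^2(1-y)\le4/27$ on $(0,1]$, at $z=z_k$ we have
$$y_j-y_{j+1}=\frac{z_k-y_j^2(1-y_j)}{y_j^2}\ge z_k-\frac4{27}\qquad(j\le k).$$
Summing over $j$ gives $z_k\le4/27+1/k$. ∎

**Lemma 2.** *Let $g_1,\dots,g_k>0=g_{k+1}$, let $w_j=\min_{l<j}g_l$, and let $x>0$. Some distribution on $\{1,\dots,k+1\}$ satisfies (3).*

*Proof.* The case $k=0$ is immediate. For $k\ge1$, let $y_j$ solve (1) with $u=u_k$, and put $x'=4u_k/(27x^2)$.

Fix $\lambda>0$ and let $r=(\lambda u_k)^{1/3}$. Let $j$ be the first index with $g_j\le ry_j$, which exists because $g_{k+1}=y_{k+1}=0$. If $j>1$, then $w_j>ry_{j-1}$, so
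$$\lambda w_j^{-2}\le\frac r{u_ky_{j-1}^2}=r(1-y_j).$$
If $j=1$, then $\lambda w_j^{-2}=0=r(1-y_j)$. In both cases
$$g_j+\lambda w_j^{-2}\le r\le\tfrac x2+\tfrac x2+\lambda x',\tag{4}$$
where the last step is the AM–GM inequality.

Suppose the convex hull of the points $(g_j,w_j^{-2})$ misses $(-\infty,x]\times(-\infty,x']$. Strict separation gives $\lambda_1,\lambda_2\ge0$ with $\lambda_1g_j+\lambda_2w_j^{-2}>\lambda_1x+\lambda_2x'$ for all $j$. These are finitely many strict inequalities, so both weights can be taken positive. This contradicts (4) for $\lambda=\lambda_2/\lambda_1$. ∎

**Lemma 3.** *Let $T\ge3$ and $\theta\le\beta\mu^*$. Run Commit$(\theta)$ for $T$ rounds. With probability at least $1-2/T^2$, there are $\rho_t\ge0$ with $\sum_t\rho_t\le7\sqrt{KT\ln T}$ such that, in every round,*
$$c_{I_t}\le c_*,\qquad \mu_{I_t}+\rho_t\ge\max\Big\{\theta,\ \max_{i:\,c_i\le c_{I_t}}\mu_i\Big\}.$$

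*Proof.* We follow the usual UCB argument (Auer et al., 2002). By Hoeffding's inequality, with the stated probability $|\hat\mu_i-\mu_i|\le\sqrt{2\ln T/s_i}$ for all arms and all counts. Then $U_i\ge\mu_i$ throughout. Every feasible arm therefore has $U_i\ge\theta$, which gives $c_{I_t}\le c_*$.

An arm cheaper than $I_t$ has $\mu_i\le U_i<\theta\le U_{I_t}$. An arm of equal cost has $\mu_i\le U_i\le U_{I_t}$. So the second claim holds with $\rho_t=\min\{1,2\sqrt{2\ln T/s_{I_t}}\}$. By Cauchy–Schwarz, $\sum_t\rho_t\le K+4\sqrt{2KT\ln T}\le7\sqrt{KT\ln T}$. ∎

In particular, UCB on a set of arms has expected regret $O(\sqrt{KT\ln T})$ against the best arm of that set.

**Lemma 4.** *Given $v$ and $w$, Certify$(v,w)$ satisfies*
$$\Pr(\theta>\beta\mu^*)\le T^{-1/3},\qquad \Pr(\beta\bar X<\beta\mu_v-\zeta)\le T^{-\zeta^2/(3w^2)},\qquad \mathbf E(\beta\bar X-\beta\mu_v)^2\le\frac{3w^2}{2\ln T}.$$

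*Proof.* By Hoeffding's inequality, a one-sided deviation of $\beta\bar X$ by $r$ has probability at most $\exp(-2n_wr^2/\beta^2)\le T^{-r^2/(3w^2)}$. Take $r=w$ and $r=\zeta$. The variance of $\beta\bar X$ is at most $\beta^2/(4n_w)$. ∎

**Lemma 5.** *Apply Test$(h,n,H)$ to an arm of mean $\mu$, and let $\tau$ be the number of pulls.*

*(i) $(\mu-h)^+\Pr(\mathrm{drop})\le1/(2\sqrt{en})$.*

*(ii) If $\mu<h+b$, then $\mathbf E\tau\le(nb+2)/(h+b-\mu)$.*

*(iii) If $\mu\le h+b/2$ and $H\ge4n$, then $\Pr(\mathrm{keep})\le e^{-H/(128n)}$.*

*Proof.* (i) Let $d=\mu-h$. If $d>b$, Hoeffding's lemma shows that $\exp(-8(d-b)S_t)$ is a supermartingale. Its maximal inequality gives
$$\Pr(\mathrm{drop})\le e^{-8(d-b)nb}=e^{1/2-2\sqrt n\,d}.$$
This bound is trivial for $d\le b$. The maximum of $d\,e^{1/2-2\sqrt n\,d}$ over $d\ge0$ is $1/(2\sqrt{en})$.

(ii) The increments exceed $-2$, so $S_\tau\ge-nb-2$. Wald's identity gives $\mathbf ES_\tau=(\mu-h-b)\mathbf E\tau$.

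(iii) A kept arm has $S_H-\mathbf ES_H>Hb/2-nb\ge Hb/4$. Apply Hoeffding's inequality. ∎

## B Proof of Lower Bounds

All rewards in this appendix are Bernoulli. We write $\Pr_j$ and $\mathbf E_j$ for probability and expectation under the instance $\nu^j$.

**Proof of Proposition 1.** Call arm $i$ expensive if $c_i-p_1\ge\gamma$, and cheap otherwise. In $\nu^0$, expensive arms have mean $1/2$ and cheap arms have mean $\beta/2$. Then $c_*=p_1$, so
$$\sum_{i\text{ expensive}}(c_i-p_1)\,\mathbf E_0N_i\le W_\gamma n.$$
Hence some expensive arm $j$ has $\mathbf E_0N_j\le n$. Also, the fraction $F$ of rounds spent on cheap arms satisfies $\mathbf E_0F\ge1-W_\gamma n/(\gamma T)=1-o(1)$.

Obtain $\nu^j$ by raising the mean of arm $j$ by $d=1/(2\sqrt n)$. We have $\mathrm{kl}(\frac12,\frac12+d)=-\frac12\ln(1-1/n)$. Moreover, $\mathrm{kl}(p,q)$ is at least $p\ln(1/q)$ minus the binary entropy of $p$. Fact 1 therefore gives
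$$\tfrac12+o(1)\ge(1-o(1))\ln(1/\mathbf E_jF)-o(1).$$
So $\mathbf E_jF\ge e^{-1/2}-o(1)$. Under $\nu^j$ every cheap arm has $\Delta_i=\beta d$, and thus $Q\ge\beta dT\,(e^{-1/2}-o(1))$. ∎

**Proof of Proposition 2.** Choose $k\in\{1,\dots,m-2\}$ with $G=u_k(p_m-p_{k+1})$. Put $\epsilon=(\lambda Ga/T)^{1/3}$, so that $\epsilon T=A(\lambda G)$. We may assume $Q+\lambda C\le\epsilon T$ on every instance, since otherwise there is nothing to prove.

Let $\nu^0$ be the ladder instance of Definition 1, for which $c_*=p_{k+1}$. Fix $\eta\in(0,1)$. Put $n_0=0$ and $n_j=(1-\eta)a/(\epsilon y_j)^2$ for $1\le j\le k$. Define
$$\mathcal B_j=\{N_v\le n_j,\text{ and more than }\eta T\text{ rounds use a price above }p_j\}.$$

*Step 1: $\Pr_0(\mathcal B_j)=o(1)$.* Obtain $\nu^j$ by lowering the mean of $v$ by $d=\epsilon y_j/\beta$. Since $\beta<1$, arm $v$ remains best for large $T$. Level $j$ is now feasible, so
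$$\Pr\nolimits_j(\mathcal B_j)\le\frac{\epsilon}{\lambda\eta\,(p_{j+1}-p_j)}=T^{-1/3+o(1)}.$$

Let $\Lambda_t$ be the log-likelihood ratio of $\nu^0$ to $\nu^j$ for the first $t$ rewards of $v$. Under $\nu^0$, its increments have mean $(2+o(1))d^2$ and variance $O(d^2)$. Also $2d^2n_j=(1-\eta)(\ln T)/3$. By Kolmogorov's inequality,
$$\Pr\nolimits_0\Big(\max_{t\le n_j}\Lambda_t>(1-\eta/2)\tfrac{\ln T}3\Big)=O(1/\ln T).$$
The log-likelihood ratio of the whole history is $\Lambda_{N_v}$, and $N_v\le n_j$ on $\mathcal B_j$. Hence
$$\Pr\nolimits_0(\mathcal B_j)\le T^{(1-\eta/2)/3}\Pr\nolimits_j(\mathcal B_j)+O(1/\ln T)=o(1).$$

*Step 2: the regret on $\nu^0$.* Suppose that no $\mathcal B_j$ occurs. Let $j$ be the least index in $\{1,\dots,k\}$ with $N_v\le n_j$, or $j=k+1$ if there is none.

Since $N_v\ge n_{j-1}$, the realized cost regret multiplied by $\lambda$ is at least
$$\lambda(p_m-p_{k+1})\,n_{j-1}=(1-\eta)\epsilon T(1-y_j).$$
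For $j>1$ this equality follows from (1), and for $j=1$ both sides vanish.

If $j\le k$, at least $(1-\eta)T$ rounds use levels $1,\dots,j$, whose arms have $\Delta_i\ge\epsilon y_j$. So the realized quality regret is at least $(1-\eta)\epsilon Ty_j$. This also holds for $j=k+1$, where $y_j=0$.

Adding the two bounds and using Step 1 gives $Q+\lambda C\ge(1-\eta-o(1))\epsilon T$. Let $\eta\to0$. ∎

**Proof of Proposition 3.** Fix $\eta\in(0,1)$ and take $c=(0,\eta,1,\dots,1)$. Put $d=(K/(2\beta T))^{1/3}$ and
$$B=D(2eK)=\beta dT=\frac K{2d^2}.$$
We may assume $Q+C\le B$ on every instance.

In $\nu^0$, arm 1 has mean $\beta(1-d)/2$, arm 2 has mean $\beta(1+d)/2$, and all other arms have mean $(1-d)/2$. For $j\ge3$, obtain $\nu^j$ by raising arm $j$ to mean $(1+d)/2$. Let $\mathcal B=\{T-N_1>\eta T\}$.

For large $T$, arm 1 is feasible in $\nu^0$, so $\Pr_0(\mathcal B)\le\kappa:=B/(\eta^2T)=o(1)$. In $\nu^j$ we have $\Delta_1=\beta d$ and $c_*=\eta$, so
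$$Q+C\ge(1-\eta)\Big(B\Pr\nolimits_j(\mathcal B^c)+\sum_{i\ge3,\,i\ne j}\mathbf E_jN_i\Big).\tag{5}$$
We claim that, uniformly over distinct $i,j\ge3$,
$$\mathbf E_jN_i+\mathbf E_iN_j\ge\frac{\Pr_i(\mathcal B)+\Pr_j(\mathcal B)-o(1)}{2d^2}.\tag{6}$$

*A potential function.* Let $L_i$ be the likelihood ratio of $\nu^i$ to $\nu^0$ for the current history, and let $s=(1+d)/(1-d)$. Then $L_j/L_i=s^X$ for an integer $X$, initially $0$. A pull of $i$ or $j$ changes $X$ by $\pm1$, with mean $d$ under $\nu^j$ and mean $-d$ under $\nu^i$. Other pulls leave $X$ unchanged.

Work under the equal mixture of $\nu^i$ and $\nu^j$. The smaller of the two posterior probabilities is $f(X)=1/(1+s^{|X|})$. Define
$$V(X)=f(X)(1+d|X|).$$
Each pull of $i$ or $j$ lowers $V$ by $d^2f(X)$ in conditional expectation:

- For $X\ge1$, $f$ is the posterior of $\nu^i$ both before and after the pull. By Bayes' rule, the new conditional mean of $V$ is $f(X)(1+d(X-d))$.
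- The case $X\le-1$ is symmetric.
- For $X=0$, we have $V(\pm1)=(1-d^2)/2=V(0)-d^2f(0)$.

The posterior probability that such a pull is made on the unraised arm is at least $f(X)$. Summing over rounds, with $X_T$ the final value of $X$, gives
$$d^2(\mathbf E_jN_i+\mathbf E_iN_j)\ge1-\mathbf E_iV(X_T)-\mathbf E_jV(X_T).\tag{7}$$

*The terminal value.* At time $T$, we have $\Pr_j(\mathcal B,\,L_j\le\kappa^{-1/2})\le\kappa^{1/2}$. Since $\mathbf E_jL_i=1$, also $\Pr_j(L_i>\kappa^{-1/4})\le\kappa^{1/4}$. Hence $s^{X_T}\ge\kappa^{-1/4}$ with $\Pr_j$-probability at least $\Pr_j(\mathcal B)-o(1)$.

Since $\ln s\ge2d$, we have $V(X)\le(1+\frac12\ln z)/(1+z)$ with $z=s^{|X|}$. This is at most $1/2$ and tends to $0$ as $z\to\infty$. Therefore $\mathbf E_jV(X_T)\le\frac12(1-\Pr_j(\mathcal B))+o(1)$, and likewise for $i$. Substituting into (7) proves (6).

*Conclusion.* Let $\bar p$ be the average of $\Pr_j(\mathcal B)$ over $j\ge3$. Average (5) over $j$ and apply (6) to each unordered pair. The average regret is at least
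$$(1-\eta)B\Big(1-\bar p+\tfrac{K-3}K(\bar p-o(1))\Big)\ge(1-\eta-o(1))B.$$
Let $\eta\to0$. ∎

## C Performance of Algorithms

Each algorithm stops at round $T$. In the analysis we let it finish exploring and then run its last phase for $T$ further rounds. Per-round regrets are nonnegative, so this can only increase $Q$ and $C$.

For Algorithms 1 and 3, let $Y=(\beta\mu^*-\theta)^+$. Let $\mathcal E$ be the event that $\theta\le\beta\mu^*$ and the conclusion of Lemma 3 holds. By Lemmas 3 and 4, the event $\mathcal E^c$ contributes $O(T^{2/3})$ to each regret of the commit phase. On $\mathcal E$, that phase has no cost regret, and
$$\Delta_{I_t}\le Y+\rho_t,\qquad Y\le\beta(\mu^*-\mu_v)+w+\beta|\bar X-\mu_v|.\tag{8}$$

**Proof of Proposition 4.** Note that $T^{2/3}$ and $\zeta T$ are $o(xT)$, and that $a/x^2\asymp xT$. Step 1 therefore has regret $o(xT)$.

Let $\mathcal E_1$ be the event that all sample means in step 1 are within $\zeta$ of the true means. Let $\mathcal E_2=\{\beta\bar X\ge\beta\mu_v-\zeta\}$. Hoeffding's inequality and Lemma 4 give
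$$\Pr(\mathcal E_1^c)+\Pr(\mathcal E_2^c)=O\big(e^{-\sqrt{\ln T}/3}\big).$$
Put $\delta_j=\beta\mu^*-\max_{i:c_i=p_j}\mu_i$. On $\mathcal E_1$, we have $\mu_v\ge\mu^*-2\zeta$ and $|\hat\delta_j-\delta_j|\le2\zeta$.

*Certification.* Conditionally on step 1, (3) gives
$$\mathbf E\,n_w\le1+\frac a{\bar w^2}+\frac{4u_ka}{27x^2}=\frac{4u_ka}{27x^2}+O(T^{2/3})=O(xT).$$
So the event $\mathcal E_1^c$ contributes $o(xT)$ to both regrets of this phase.

On $\mathcal E_1$, each pull of $v$ has quality regret at most $2\zeta$, for a total of $o(xT)$. The level of price $c_*$ has $\delta_j\le0$ and hence $g_j=0$, so $p_{k+1}\le c_*$. Each pull of $v$ thus has cost regret at most $p_m-p_{k+1}$. Since $u_k(p_m-p_{k+1})\le G$, the bound on $\bar C$ follows.

*Commit phase outside $\mathcal E_1\cap\mathcal E_2$.* We have $\mu^*-\mu_v\le2\max_i|\hat\mu_i-\mu_i|$, whose second moment is at most $KT^{-2/3}$. By (8) and Lemma 4, $\mathbf EY^2=O(\bar w^2)$. By Cauchy–Schwarz, the quality regret on $\mathcal E\setminus(\mathcal E_1\cap\mathcal E_2)$ is at most
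$$O\big(T\bar w\,e^{-\sqrt{\ln T}/6}\big)+7\sqrt{KT\ln T}=o(xT).$$

*Commit phase on $\mathcal E\cap\mathcal E_1\cap\mathcal E_2$.* Here $\theta\ge\beta\mu^*-w-3\zeta$. Each level $j<J$ has $g_j>0$, so $\delta_j\ge g_j+4\zeta\ge w+4\zeta$. All arms at these levels therefore have mean at most $\theta-\zeta$. Consider a round $t$.

- If $\rho_t<\zeta$, Lemma 3 gives $\mu_{I_t}>\theta-\zeta$, so $c_{I_t}\ge p_J$. Applying Lemma 3 to the best arm of level $J$ gives $\Delta_{I_t}\le\delta_J^++\zeta\le g_J+9\zeta$.
- If $\rho_t\ge\zeta$, then (8) gives $\Delta_{I_t}\le\bar w+3\zeta+\rho_t\le(4+\bar w/\zeta)\rho_t$.

The total is at most $Tg_J+9\zeta T+O(\sqrt T\ln T)$. Since $\mathbf Eg_J\le x$, the bound on $\bar Q$ follows. ∎

**Proof of Proposition 5.** Let $r_1=\sqrt{2\ln T/H}$, so that $r_1=o(b)$ and $Tr_1=o(n)$. With probability $1-O(T^{-4})$, the sample means in steps 1 and 2 are accurate to $r_0$ and $r_1$ respectively. The complement contributes $o(1)$ regret. We condition on this event, which does not involve the test samples.

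Every feasible arm is then retained, and every retained arm has $\Delta_i\le4r_0$. So exploration has quality regret $O(\sqrt T+Hr_0)=o(n)$. Let $\mu_{\rm ch}$ be the best cheap mean.

*Some cheap arm is feasible.* The best cheap arm is retained, so $h\ge\mu^*-r_1/\beta$. Every tested arm thus has mean at most $h+o(b)$. By Lemma 5(ii), it is pulled at most $(1+o(1))n$ times in expectation. By Lemma 5(iii), it is kept with probability $e^{-\Omega(T^{1/12})}$. Hence $C\le(1+o(1))Wn$. Both possible UCB sets contain a feasible arm, so $Q=o(n)$.

*No cheap arm is feasible.* Now $c_*=p_2$ and $C=0$. If the algorithm runs UCB on all arms, that phase has quality regret $o(n)$. It runs UCB on the cheap arms only if a fixed best arm, which is expensive and retained, is dropped. Whenever step 2 is reached, $\mu_{\rm ch}\ge\beta h-r_1$, so
$$\beta\mu^*-\mu_{\rm ch}\le\beta(\mu^*-h)^++r_1.$$
Lemma 5(i), applied conditionally on $h$, gives $Q\le\beta T/(2\sqrt{en})+Tr_1+o(n)$. ∎

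**Proof of Proposition 6.** The assumptions give $n/\ln^2T\to\infty$ and $T/\sqrt n\asymp Kn$. They also give $T^{2/3}+\sqrt{KT\ln T}=o(Kn)$. Put $\eta=K^{-1/16}$.

For each arm, draw in advance $H$ rewards for step 2 and $H$ more for step 3. Let $Z$ be the largest absolute error among these $2K$ sample means. The sub-Gaussian maximal inequality and Hoeffding's inequality give
$$\mathbf EZ\le\sqrt{\frac{\ln(4K)}{2H}}=o(n^{-1/2}),\qquad \Pr(Z>\eta b)\le4Ke^{-K^{1/8}/8}.$$
Similarly, the winner of step 1 falls short of $\mu^*$ by at most $(2\ln(2K)/\sqrt n)^{1/2}=o(1)$ in expectation. This arm is in the pool, so $\mathbf E(\mu^*-h)^+=o(1)$.

*Steps 1–3.* Call arm $i$ *high* if $\mu_i>h+\eta b$. When $Z\le\eta b$, a high arm is strictly better than every randomly drawn pool arm. The expected number of arms with that property is at most
$$\sum_{r=1}^K(1-r/K)^{\lceil\sqrt K\rceil}\le\sqrt K.$$
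So the expected number of high arms is $O(\sqrt K)$. Step 1, step 2 and the tests of high arms together use $O(K\sqrt n+\sqrt K\,H)=o(Kn)$ pulls in expectation.

Now condition on $h$ and consider an arm that is not high. Lemma 5(ii) gives
$$\mathbf E\tau_i\le\frac{n+8\sqrt n}{1-\eta}=(1+o(1))n,\qquad (h-\mu_i)^+\,\mathbf E\tau_i\le nb+2=o(n).$$
Each pull of this arm has cost regret at most $c_i-p_1$ and quality regret at most $(\mu^*-h)^++(h-\mu_i)^+$. Steps 1–3 therefore have cost regret at most $Wn+o(Kn)$ and quality regret $o(Kn)$.

*Step 4.* Fix a best arm. The winning score is at least $h$, and it is at least $\mu^*-Z$ if the best arm is kept. It is also at most $\mu_v+Z$. Hence
$$\mu^*-\mu_v\le2Z+(\mu^*-h)^+\mathbf 1\{\text{the best arm is dropped}\}.$$
Lemma 5(i) gives $\mathbf E(\mu^*-\mu_v)\le(1+o(1))/(2\sqrt{en})$.

Certification thus has cost regret at most $a/w^2+1$ and quality regret $o(a/w^2)=o(wT)$. By (8) and Lemma 4,
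$$\mathbf EY\le(1+o(1))\Big(\frac\beta{2\sqrt{en}}+w\Big).$$
The commit phase has cost regret $O(T^{2/3})$ and quality regret at most $T\,\mathbf EY+7\sqrt{KT\ln T}+O(T^{2/3})$. Adding the phases proves both bounds. ∎

## D Proof of the Main Theorems

We use two identities, valid for all $x,\xi>0$:
$$xn=\frac{D(x)}{\xi^2}\ \Longrightarrow\ \frac{\beta T}{2\sqrt{en}}=\xi D(x),\qquad\quad 2^{1/3}+2^{-2/3}=(27/4)^{1/3}.\tag{9}$$

**Proof of Theorem 1.** *Two prices.* Take $n=M/(\xi^2W)$ and $\gamma=p_2-p_1$. By Proposition 1 and (9), $\bar C\le M/\xi^2$ forces $\bar Q\ge(\xi-o(1))M$. Proposition 5 gives a policy with
$$\bar C\le(1+o(1))M/\xi^2,\qquad \bar Q\le(1+o(1))\xi M.\tag{10}$$
On each instance, one of the two regrets of this policy is $o(M)$. Taking $\xi=1$ proves (a).

*Three or more prices.* Proposition 4 with $x=\xi M/T$ again gives (10). The choice $\xi=1$ bounds $M_T(c)$ by $(1+o(1))M$. By (9), the choice $\xi=2^{1/3}$ bounds $R_T(c)$ by $(1+o(1))A(G)$.

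Proposition 2 with $\lambda=1$ gives the matching lower bound on $R_T(c)$. With $\lambda=\xi^3/2$, it gives
$$\bar Q+\tfrac12\xi^3\bar C\ge\big(\tfrac32\xi-o(1)\big)M.$$
For $\xi=1$, this shows $M_T(c)\ge(1-o(1))M$, which completes (b). For general $\xi$, it shows that $\bar C\le M/\xi^2$ forces $\bar Q\ge(\xi-o(1))M$.

*The frontier.* The lower bound in (c) has now been shown in both cases. For the upper bound, apply (10) with $\xi'>\xi$ and let $\xi'\downarrow\xi$. ∎

**Proof of Theorem 2.** By passing to subsequences, we may assume that $K$ is constant or that $K\to\infty$. Note that $D(K)=o(A(1))$ when $K=o(\ln T)$, and that $A(1)=o(D(K))$ when $K/\ln T\to\infty$.

*Lower bounds in (2) and (a).* Fix $1\le k\le K-2$ and a small $\gamma>0$. The prices $0,\gamma,\dots,k\gamma,1$ have $G\ge u_k(1-k\gamma)$. Apply Proposition 2 with $\lambda=1$ and $\lambda=1/2$, and let $\gamma\to0$. This gives
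$$R_{T,K}\ge(1-o(1))A(u_k),\qquad M_{T,K}\ge(1-o(1))A(4u_k/27).$$
If $K$ is constant, take $k=K-2$; the term $D(2eK)$ is then negligible. If $K\to\infty$, let $k\to\infty$ and use Lemma 1, together with Proposition 3.

*Upper bounds in (2) and (a).* If $K$ is constant, every $c$ has $G\le u_{K-2}$. Apply Proposition 4 as in the proof of Theorem 1, with $u_{K-2}$ in place of $G$.

If $K\to\infty$, then $u_{K-2}\to27/4$. Apply Proposition 6 with $n=D(K/4)/K$, using $W\le K$. By (9), the choice $w=(2a/T)^{1/3}$ gives
$$R_{T,K}\le(1+o(1))\big(D(27K/4)+A(27/4)\big).$$
The choice $w=(a/T)^{1/3}$ gives $M_{T,K}\le(1+o(1))A(1)+O(D(K))$. This proves (2) and (a).

*Part (b).* Fix $\gamma\in(0,1)$ and any sequence of cost vectors. Put $W'=W+\gamma K$. Proposition 6 with $n=D(W')/W'$ and $w=(a/T)^{1/3}$, together with the subadditivity of $D$, gives
$$M_T(c)\le D(W)+D(\gamma K)+o(D(K)).$$

For the lower bound, note that $W\le W_\gamma+\gamma K$. If $W_\gamma\ge\gamma K$, Proposition 1 with $n=D(W_\gamma)/W_\gamma$ gives
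$$M_T(c)\ge D(W)-D(\gamma K)-o(D(K)).$$
Otherwise $D(W)\le D(2\gamma K)$. In both cases,
$$|M_T(c)-D(W)|\le\big((2\gamma)^{1/3}+o(1)\big)D(K).$$
Let $\gamma\to0$. The largest value of $W$ is $K-1$, so $M_{T,K}\sim D(K)$. Finally, $D(27K/4)/D(2eK)=\frac32e^{-1/3}$. ∎
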